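\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}[1]{\mathds{E}\left[#1\right]}
\newcommand{\one}[1]{\mathds{1}_{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\scalar}[2]{\langle #1 , #2 \rangle}
\newcommand{\br}{\mathbf{r}}
\newcommand{\hr}{\hat{\mathbf{r}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bg}{\boldsymbol{\gamma}}

\begin{document}

\title{Minimax-Optimal Caching with Noisy Request Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
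\maketitle

\begin{abstract}
Caching policies can have sublinear regret even when they observe only unbiased estimates of the requests, but the best achievable constant has been unknown, even for exact requests. Consider a cache of size $C$, a catalog of size $N$, and $T$ batches of $B$ requests whose estimates have total mass at most $\hat A$. In this paper, we propose the Noisy-Stopped-Playout (NSP) policy and prove that, for large caches and long horizons, its regret is at most $(\kappa+o(1))\sqrt{C\hat ABT}$. The constant $\kappa$ depends only on the limit $\rho$ of $C/N$ and is the value of a Brownian stopping problem. It is strictly smaller than the constant $\sqrt{1-\rho}$ guaranteed by online gradient descent, and it lies between $0.92$ and $0.965$ when $\rho=0$. A matching lower bound shows that $\kappa$ is the exact minimax constant, both for exact requests and for samples of fixed size. For independent sampling, we determine the optimal dependence on the sampling probability.
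\end{abstract}

\section{Introduction}\label{sec:intro}
A cache holds a small part of a catalog so that most requests need not reach a remote server. When no statistical model of the requests can be trusted, a caching policy can be judged by its \emph{regret}, the number of misses it incurs beyond those of the best static allocation.

Paschos et al.~\cite{paschos} showed that the optimal regret over $T$ requests is of order $\sqrt{CT}$. To our knowledge, the best upper bound is $\sqrt{C(1-C/N)T}$, attained by Online Gradient Descent (OGD)~\cite{sisalem,carra}. The known lower bounds~\cite{paschos,bhattacharjee} use independent uniform requests; the explicit one of~\cite{bhattacharjee} is asymptotic to $\sqrt{CT/(2\pi)}\approx0.40\sqrt{CT}$.

A heavily loaded cache may see only a sample of its requests. For this setting, Ben Mazziane, Faticanti, Neglia and Alouf~\cite{nfpl} introduced Noisy-Follow-the-Perturbed-Leader (NFPL) and bounded its regret under any bounded unbiased estimator. With $T$ batches of $B$ requests, each request being sampled with probability $f$, their bound is $2\sqrt2\,(B/f)\sqrt{CT}$. The extended version~\cite{nfpl2} lowers the computational cost and keeps the factor $1/f$.

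In this paper, we replace that guarantee by an asymptotically sharp one. We obtain the following results.
\begin{itemize}
\item We bound the regret of NFPL by the second moments of the estimates. This divides the caching bound of~\cite{nfpl} by at least $2\sqrt{2\hat A/B}$, where $\hat A\ge B$ bounds the mass of an estimate.
\item We propose the Noisy-Stopped-Playout (NSP) policy, whose regret is at most $(\kappa(\rho)+o(1))\sqrt{C\hat ABT}$ for large caches and long horizons with $C/N\to\rho$. This is our main result. It improves on the guarantee of OGD for every $\rho\in[0,1)$, even for exact requests.
\item We prove that no policy achieves a constant below $\kappa(\rho)$. For large catalogs, the lower bound exceeds $0.92\,B\sqrt{CT}$.
\item We show that independent sampling multiplies the optimal regret by a factor of order $1/\sqrt{\min\{1,Bf\}}$, in place of $1/f$.
\end{itemize}
Section~\ref{sec:background} gives the model and the earlier bounds. Section~\ref{sec:upper} analyzes NFPL and NSP, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:constant} evaluates $\kappa$, and Section~\ref{sec:conclusion} states what remains open.

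\section{System Description and Background}\label{sec:background}

\subsection{Caching Problem: Model and Notation}
We use the model of~\cite{nfpl}, with $N$ files and a cache of capacity $C<N$.

{\noindent\bf Cache state}. At the start of slot $t=1,\dots,T$, the policy selects $\bx_t$ in
$\mathcal X=\{\bx\in\{0,1\}^N:\sum_ix_i=N-C\}$, where $x_{t,i}=1$ means that file $i$ is not stored.

{\noindent\bf Requests and cost}. A batch $\br_t\in\mathbb N^N$ with $\norm{\br_t}_1=B$ then arrives and causes $\scalar{\br_t}{\bx_t}$ misses. The policy observes only an estimate $\hr_t$ of $\br_t$, or the sample from which that estimate is computed.

{\noindent\bf Sampling}. Under \emph{Fix} sampling, the policy sees $b\ge1$ uniformly chosen requests of each batch. Under \emph{Var} sampling, it sees each request independently with probability $f$. A Var sample is nonempty with probability
\begin{equation}
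q=1-(1-f)^B=\Theta(\min\{1,Bf\}).
\end{equation}

We write $\br_{1:t}=\sum_{s\le t}\br_s$ and $x^+=\max\{x,0\}$. The $i$-th unit vector is $\be_i$, and $F(\bth)$ is the sum of the $C$ largest entries of $\bth$.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
$N$, $C$ & catalog size, cache capacity\\
$B$, $T$ & batch size, number of batches\\
$\br_t$, $\hr_t$ & requests and their estimate\\
$\hat A$ & bound on $\norm{\hr_t}_1$\\
$L$, $U$ & $BT/\hat A$ and $L/C$\\
$q$ & probability of a nonempty Var sample\\
$F(\bth)$ & sum of the $C$ largest entries of $\bth$\\
$W$, $\Pi$ & Brownian motion, unit-rate Poisson process\\
$(p,\ell,g)$ & profile of a stopping rule\\
$\kappa(\rho)$ & minimax constant\\
\hline
\end{tabular}
\caption{Notation}
\end{table}

\subsection{Caching and Online Learning}
The regret of a policy $\mathcal A$ is
\begin{equation}\label{e:regret}
\mathcal R_T(\mathcal A)=\sup_{\br_1,\dots,\br_T}\ \max_{\bx\in\mathcal X}\ \E{\sum_{t=1}^T\scalar{\br_t}{\bx_t-\bx}}.
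\end{equation}
Unless stated otherwise, the adversary is \emph{oblivious}: it fixes the requests in advance. Under Var sampling we also consider a \emph{reactive} adversary, which may choose $\br_t$ knowing which earlier samples were nonempty. Our upper bounds hold against both.

With exact requests, OGD followed by randomized rounding has regret at most $B\sqrt{C(1-C/N)T}$~\cite{sisalem}. If it is run on nonnegative unbiased estimates with $\norm{\hr_t}_1\le\hat A$, the standard stochastic gradient argument gives
\begin{equation}\label{e:ogd}
\mathcal R_T(\text{OGD})\le\sqrt{1-C/N}\,\sqrt{C\hat ABT}.
\end{equation}
For sampled requests this is already stronger than the bounds of~\cite{nfpl,nfpl2}, so we take it as the benchmark.

\subsection{Noisy-Follow-the-Perturbed-Leader (NFPL)}
NFPL applies the algorithm of Kalai and Vempala~\cite{kalai} to the estimates. At slot $t$ it draws $\bg_t$ uniformly from $[0,\eta]^N$ and stores the $C$ files with the largest entries of $\hr_{1:t-1}+\bg_t$. For unbiased estimates and a suitable $\eta$, \cite[Thm.~1]{nfpl} gives
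\begin{equation}\label{e:old}
\mathcal R_T(\text{NFPL})\le2\sqrt{\hat R\hat ADT},
\end{equation}
where $\hat R$ bounds $\scalar{\hr_t}{\bx}$ on $\mathcal X$ and $D=2\min\{C,N-C\}$ is the $\ell_1$ diameter of $\mathcal X$. That theorem also covers other decision sets. Our results use the structure of $\mathcal X$ and are specific to caching.

\section{Improving on NFPL}\label{sec:upper}
Section~\ref{ss:nfpl} brings NFPL up to the benchmark~\eqref{e:ogd}. Sections~\ref{ss:stopping} and~\ref{ss:nsp} construct a policy that goes beyond it, and Section~\ref{ss:sampling} applies both policies to sampled requests.

\begin{assumption}\label{a:unbiased}
The entries of $\hr_t$ are nonnegative. Given $\br_t$, $\bx_t$ and all earlier slots, the mean of $\hr_t$ is $\br_t$.
\end{assumption}

\begin{assumption}\label{a:bounded}
Every estimate satisfies $\norm{\hr_t}_1\le\hat A$.
\end{assumption}

\subsection{A Second-Moment Bound for NFPL}\label{ss:nfpl}

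\begin{theorem}[Regret bound NFPL]\label{th:nfpl}
Let $c=C(N-C)/(N+1)$. Under Assumption~\ref{a:unbiased}, if $\sum_t\E{\norm{\hr_t}_2^2}\le V$ for all requests, then NFPL with $\eta=\sqrt{V/c}$ satisfies
\begin{equation}
\mathcal R_T(\text{NFPL})\le\sqrt{cV}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
As in~\cite{abernethy}, consider the smoothed potential $G(\bth)=\E{F(\bth+\bg_1)}$. Its partial derivative $G_i(\bth)$ is the probability that entry $i$ is among the $C$ largest of $\bth+\bg_1$. Raising other entries cannot increase this probability, and the density of $\gamma_{1,i}$ is at most $1/\eta$. For $\ba\ge0$, therefore,
$G_i(\bth+\ba)\le G_i(\bth+a_i\be_i)\le G_i(\bth)+a_i/\eta$. Integration along a segment gives
\begin{equation}\label{e:smooth}
G(\bth+\ba)-G(\bth)\le\scalar{\ba}{\nabla G(\bth)}+\norm{\ba}_2^2/(2\eta).
\end{equation}
By Assumption~\ref{a:unbiased}, the expected number of hits of NFPL is $\sum_t\E{\scalar{\hr_t}{\nabla G(\hr_{1:t-1})}}$. By~\eqref{e:smooth}, this is at least
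$\E{G(\hr_{1:T})}-G(\mathbf 0)-V/(2\eta)$.

For every $\bx\in\mathcal X$ we have $G(\bth)\ge\scalar{\bth}{\mathbf 1-\bx}+C\eta/2$. The means of uniform order statistics give $G(\mathbf 0)=\eta\sum_{j=1}^C(1-\frac j{N+1})=(C+c)\eta/2$. The regret is thus at most $c\eta/2+V/(2\eta)=\sqrt{cV}$.
\end{IEEEproof}

\begin{remark}
Since $\norm{\hr_t}_\infty\le\hat R$, one may take $V=\hat RBT$. As $c\le D/2$, Theorem~\ref{th:nfpl} divides~\eqref{e:old} by at least $2\sqrt{2\hat A/B}$. Taking $V=\hat ABT$ shows that NFPL also satisfies~\eqref{e:ogd}.
\end{remark}

\subsection{A Stopping Problem}\label{ss:stopping}
Let $W$ be a standard Brownian motion, $\Pi$ a unit-rate Poisson process, and $X_s=\Pi_s-s$. Let $Y$ be $W$ or $X$, with its usual filtration enlarged at time $0$ by an independent random seed. A \emph{rule} for $Y$ with horizon $u$ consists of a stopping time $\tau\le u$ and an event $S\subseteq\{\tau=u\}$ that is determined by time $u$. Its \emph{profile} is
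\begin{equation}
(p,\ell,g)=\big(\Pr(S),\ \E{\tau},\ \E{Y_u\one S}\big).
\end{equation}
For $\rho\in[0,1)$ we define
\begin{equation}\label{e:kappa}
\kappa(\rho)=\sup\frac{g}{\sqrt{p\,\ell}},
\end{equation}
where the supremum is over Brownian rules with horizon $1$ and $p>\rho$. Section~\ref{sec:constant} shows that $0<\kappa(\rho)<\sqrt{1-\rho}$. By scaling, the Brownian profiles with horizon $u$ are the triples $(p,u\ell,\sqrt u\,g)$, where $(p,\ell,g)$ is a profile with horizon~$1$.

A rule describes how an adversary treats one file. It requests the file until time $\tau$, and $S$ is the event that the file ends up in the best static allocation. Then $\ell$ measures the requests spent, $p$ the cache space used, and $g$ the regret caused.

\begin{lemma}[Transfer]\label{l:transfer}
Let $m\ge1$ be an integer. If one of $W$ and $X$ has a rule with horizon $u>0$ and profile $(p,\ell,g)$, the other has a rule with horizon $u$ and profile $(p,\ell',g')$, where $|\ell'-\ell|\le u/m$ and $|g'-g|\le m$.
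\end{lemma}

\begin{IEEEproof}
Let $d=u/m$. For a $1$-Lipschitz $\psi$, Stein's equation $d\chi'(x)-x\chi(x)=\psi(x)-\E{\psi(W_d)}$ has a solution whose derivative is $(2/d)$-Lipschitz (\cite[Lemma~2.4]{stein}, rescaled). The Poisson law satisfies $\E{X_d\chi(X_d)}=d\,\E{\chi(X_d+1)-\chi(X_d)}$. Taylor's formula then gives $|\E{\psi(X_d)}-\E{\psi(W_d)}|\le1$. By Kantorovich duality, there is a coupling with $\E{|X_d-W_d|}\le1$. Extend it to a coupling of the two paths on $[0,d]$.

Let $(\tau,S)$ be the given rule, $Y$ its process, and $Y'$ the other process. Split $[0,u]$ into $m$ blocks of length $d$. In each block, use a fresh seed to draw the increments of $Y$ from their conditional law, under this coupling, given the increments of $Y'$ in that block. Then $Y$ has the correct law and $\E{|Y_u-Y'_u|}\le m$. Moreover, the path of $Y$ up to time $jd$ is a function of the seeds and of the path of $Y'$ up to time $jd$. Hence $(d\lceil\tau/d\rceil,S)$ is a rule for $Y'$, and it has the stated profile.
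\end{IEEEproof}

Fix $\mu\in(0,1/2]$. For $x,\lambda\in\mathbb R$ and $u\ge0$, define
\begin{align}
J(x,u)&=\sup_{\tau\le u}\E{(x+\Pi_\tau)^+-\mu\tau},\\
w(x,u)&=\big(J(x+1,u)-J(x,u)-\mu\big)^+,\\
v(\lambda,u)&=\sup\{\sqrt u\,g-\lambda p-\mu u\ell\}.
\end{align}
The first supremum is over stopping times of $\Pi$, and the last is over Brownian rules with horizon~$1$.

\begin{lemma}[Properties of $J$]\label{l:J}
\begin{enumerate}
\item[(i)] $J$ is convex in $x$, and it is nondecreasing and $1$-Lipschitz in each variable. Also, $0\le w\le1-\mu$ and $J(x,u)\ge(x+(1-\mu)u)^+$.
\item[(ii)] For $u>0$,
\[\liminf_{\epsilon\downarrow0}\ \big(J(x,u)-J(x,u-\epsilon)\big)/\epsilon\ge w(x,u).\]
\item[(iii)] $J(-u-\lambda,u)\le v(\lambda,u)+1+2\sqrt{\mu u}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) The properties in $x$ hold for each $\tau$ and pass to the supremum. They imply the bounds on $w$. A longer horizon allows more stopping times, while replacing $\tau\le u+\epsilon$ by $\tau\wedge u$ loses at most $\E{\Pi_{u+\epsilon}-\Pi_u}=\epsilon$. The choices $\tau=0$ and $\tau=u$ give the lower bound.

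(ii) Waiting for a time $\epsilon$ and then stopping nearly optimally shows that $J(x,u)\ge\E{J(x+\Pi_\epsilon,u-\epsilon)}-\mu\epsilon$. By monotonicity in $x$, the difference $J(x,u)-J(x,u-\epsilon)$ is at least
\[
(1-e^{-\epsilon})\big(J(x+1,u-\epsilon)-J(x,u-\epsilon)\big)-\mu\epsilon.
\]
It is also nonnegative. Divide by $\epsilon$ and use continuity.

(iii) The case $u=0$ is immediate. Given $\tau\le u$, let $S=\{\Pi_\tau>u+\lambda\}$. Let $\tau'=u$ on $S$ and $\tau'=\tau$ elsewhere. Then $(\tau',S)$ is a Poisson rule, and its profile satisfies
\begin{align*}
g-\lambda p-\mu\ell={}&\E{(\Pi_\tau-u-\lambda)^+-\mu\tau}\\
&+(1-\mu)\E{(u-\tau)\one S}.
\end{align*}
The last term is nonnegative. By Lemma~\ref{l:transfer}, the left side is at most $v(\lambda,u)+m+\mu u/m$. Take $m=\lceil\sqrt{\mu u}\rceil$.
\end{IEEEproof}

\subsection{Noisy-Stopped-Playout (NSP)}\label{ss:nsp}
NSP has a parameter $\rho\in[0,1)$. Set
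\begin{equation}\label{e:param}
L=\frac{BT}{\hat A},\qquad U=\frac LC,\qquad \mu=\frac{\kappa(\rho)}{2\sqrt U},
\end{equation}
and assume $U\ge1$, so that $\mu\le1/2$. Our asymptotic statements refer to the regime
\begin{equation}\label{e:regime}
C\to\infty,\qquad U\to\infty,\qquad C/N\to\rho,
\end{equation}
with no condition on the relative rates.

Let $K=\lfloor C/(1-\mu)\rfloor+1$. If $N<K$, we add files that are never requested and ignore them when filling the cache. In the regime~\eqref{e:regime}, this is eventually unnecessary. For each threshold $\Lambda$ in $\mathcal G=\{1+jU/C: j=0,\dots,C\}$, define the potential
\begin{equation}\label{e:potential}
\Psi_\Lambda(\bth)=\min_{0\le u\le3U}\Big\{C(\Lambda-u)+\sum_iJ(\theta_i-\Lambda,u)\Big\}.
\end{equation}

The threshold is a guess for the final count that a file needs to enter the best allocation. Each file is valued by a stopped Poisson continuation of its count, and the common horizon $u$ acts as a multiplier for the capacity constraint. Algorithm~\ref{alg:nsp} combines the guesses by exponential weights. It then rounds by systematic sampling~\cite{madow}, which realizes any vector in $[0,1]^N$ with sum $C$ as the inclusion probabilities of a random set of $C$ files. A vector with a smaller sum is first increased.

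Potentials based on a random continuation of the input are developed in~\cite{rakhlin}, and decoupling items through a multiplier is the idea of Whittle's relaxation~\cite{whittle}. Continuous-time limits have given sharp constants for prediction with a few experts~\cite{drenska,harvey}. Here the limit is taken over many files.

\begin{algorithm}[t]
\KwIn{$C$; $L$; $\mu$}
\KwOut{Cache states $\{\bx_t\}_1^T$}
$\bth_0\gets\mathbf 0$, $\beta\gets\sqrt{8\ln(C+1)/L}$\\
\For{slot $t=1,\dots,T$}{
\For{$\Lambda\in\mathcal G$}{
$u\gets$ smallest minimizer in $\Psi_\Lambda(\bth_{t-1})$\\
$y^\Lambda_{t,i}\gets w(\theta_{t-1,i}-\Lambda,u)$ for all $i$\\
\lIf{$\sum_iy^\Lambda_{t,i}>C$}{reset $\by^\Lambda_t$ to $\mathbf 0$}
}
$\by_t\gets$ average of the $\by^\Lambda_t$, with weights proportional to $\exp(\beta\sum_{s<t}\scalar{\bz_s}{\by_s^\Lambda})$\\
Store $C$ files, file $i$ with probability at least $y_{t,i}$\\
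Observe $\hr_t$\\
$\bz_t\gets a\,\hr_t/\hat A$, for the largest $a\in[0,1]$ such that $\norm{\bth_{t-1}+\bz_t}_1\le L$\\
$\bth_t\gets\bth_{t-1}+\bz_t$
}
\caption{Noisy-Stopped-Playout (NSP)}\label{alg:nsp}
\end{algorithm}

\begin{lemma}[One threshold succeeds]\label{l:threshold}
For every sequence of nonnegative estimates satisfying Assumption~\ref{a:bounded}, some $\Lambda\in\mathcal G$ satisfies
\[
F(\bth_T)-\sum_{t=1}^T\scalar{\bz_t}{\by_t^\Lambda}\le\Psi_\Lambda(\mathbf 0)+\mu L+2\mu(C+U).
\]
\end{lemma}

\begin{IEEEproof}
Let $\theta^*$ be the $K$-th largest entry of $\bth_T$, so $\theta^*\le L/K\le U$. Let $\Lambda$ be the smallest element of $\mathcal G$ with $\Lambda\ge\theta^*+1$. Then $d=\Lambda-\theta^*\le1+U/C$.

We first show that $\by^\Lambda_t$ is never reset. Let $u$ be the minimizer at slot $t$. If $u>0$, comparing $u$ with $u-\epsilon$ gives
\[
\sum_i\big(J(\theta_{t-1,i}-\Lambda,u)-J(\theta_{t-1,i}-\Lambda,u-\epsilon)\big)\le C\epsilon,
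\]
and Lemma~\ref{l:J}(ii) yields $\sum_iy^\Lambda_{t,i}\le C$. If $u=0$, note that $w(x,0)=0$ for $x\le-1$. Only files with $\theta_{t-1,i}>\Lambda-1\ge\theta^*$ then contribute. There are at most $K-1\le C/(1-\mu)$ of them, and each contributes at most $1-\mu$.

Next, bound $\Psi_\Lambda(\bth_t)$ by using the same $u$. Since $J$ is convex in $x$ and $z_{t,i}\in[0,1]$,
\[
\Psi_\Lambda(\bth_t)-\Psi_\Lambda(\bth_{t-1})\le\sum_iz_{t,i}(y^\Lambda_{t,i}+\mu).
\]
Summing over $t$, we get
\begin{equation}\label{e:telescope}
\Psi_\Lambda(\bth_T)\le\Psi_\Lambda(\mathbf 0)+\sum_t\scalar{\bz_t}{\by_t^\Lambda}+\mu L.
\end{equation}

Finally, apply the lower bound of Lemma~\ref{l:J}(i) to the $K$ largest entries of $\bth_T$, and $J\ge0$ to the others. For every $u$, the expression minimized in $\Psi_\Lambda(\bth_T)$ is at least
\[
F(\bth_T)-C\mu u+(K-C)\big((1-\mu)u-d\big)^+.
\]
As $K-C\ge C\mu/(1-\mu)$, it follows that
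\[
\Psi_\Lambda(\bth_T)\ge F(\bth_T)-\frac{C\mu d}{1-\mu}\ge F(\bth_T)-2\mu(C+U).
\]
Together with~\eqref{e:telescope}, this proves the lemma.
\end{IEEEproof}

\begin{lemma}[Initial potential]\label{l:initial}
Uniformly over $\Lambda\in\mathcal G$:
\begin{enumerate}
\item[(a)] if $\rho=0$, then $\Psi_\Lambda(\mathbf 0)\le\mu L+4CU^{3/8}$ for every $N$;
\item[(b)] if $\rho>0$, then $\Psi_\Lambda(\mathbf 0)\le\mu L+o(C\sqrt U)$ in the regime~\eqref{e:regime}.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $\lambda_0=\mu U$ and $\Delta=1+2\sqrt{3\mu U}\le3.5\,U^{1/4}$. Then $C\lambda_0=\mu L$ and $2\sqrt{\lambda_0\mu}=\kappa(\rho)$. Every Brownian rule with horizon $1$ and $p>\rho$ therefore satisfies, for all $u\ge0$,
\begin{equation}\label{e:amgm}
\sqrt u\,g\le\kappa(\rho)\sqrt{pu\ell}\le\lambda_0p+\mu u\ell.
\end{equation}
Note also that $\Lambda\le2U$, and that the choice $u=0$ in~\eqref{e:potential} gives $\Psi_\Lambda(\mathbf 0)\le C\Lambda$.

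(a) By~\eqref{e:amgm}, $v(\lambda_0,u)\le0$. Lemma~\ref{l:J}(iii) then gives
\begin{equation}\label{e:small}
J(-u-\lambda_0,u)\le\Delta\qquad(0\le u\le3U).
\end{equation}
We cannot pay $\Delta$ for each of the $N$ files, so we remove this error by increasing $\lambda_0$. Let $\delta=\sqrt{\Delta/\mu}$ and $\lambda=\lambda_0+\delta+1$. We claim that $J(-u-\lambda,u)=0$ for $u\le3U$.

Fix $\tau\le u$ and let $\zeta=\inf\{s:X_s\ge\delta\}$. On $\{\tau<\zeta\}$ we have $\Pi_\tau-u-\lambda\le X_\tau-\lambda<0$. On $\{\zeta\le\tau\}$ we have $X_\zeta\le\delta+1$, and so $\Pi_\zeta-u-\lambda\le-(u-\zeta)-\lambda_0$. The strong Markov property at $\zeta$ and~\eqref{e:small} give
\[
\E{(\Pi_\tau-u-\lambda)^+-\mu\tau}\le\Delta\Pr(\zeta\le\tau)-\mu\E{\tau\wedge\zeta}.
\]
The right side is nonpositive, because $\delta^2\Pr(\zeta\le\tau)\le\mathds E[X_{\tau\wedge\zeta}^2]=\E{\tau\wedge\zeta}$. This proves the claim.

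Taking $u=(\Lambda-\lambda)^+$ in~\eqref{e:potential} now gives $\Psi_\Lambda(\mathbf 0)\le C\lambda$. Since $\kappa(0)>0.92$ (Proposition~\ref{p:kappa}), we have $\delta+1\le4U^{3/8}$.

(b) We may assume $\Lambda>\lambda_0$. For $a\in[0,1]$, let $H(a)$ be the supremum of $\sqrt\Lambda\,g-\mu\Lambda\ell$ over Brownian rules with horizon $1$ and $p=a$. The seed can be used to mix rules, so $H$ is concave. Moreover, $H(0)=0$ and $|H|\le3\sqrt U$. By~\eqref{e:amgm} and the continuity of $H$ on $(0,1)$, we have $H(\rho)\le\rho\lambda_0$.

Let $\lambda$ be a supergradient of $H$ at $\rho$. Comparison with $H(0)$ and $H(1)$ gives $-6\sqrt U/(1-\rho)\le\lambda\le\lambda_0$. Furthermore,
\[
v(\lambda,\Lambda)=\sup_a\{H(a)-\lambda a\}=H(\rho)-\lambda\rho\le\rho(\lambda_0-\lambda).
\]
Take $u=\Lambda-\lambda$, which lies in $[0,3U]$ for large $U$. Since $|g|\le1$ and $\ell\le1$, we have $v(\lambda,u)\le v(\lambda,\Lambda)+\sqrt{|\lambda|}+\mu|\lambda|$. By Lemma~\ref{l:J}(iii),
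\begin{align*}
\Psi_\Lambda(\mathbf 0)&\le C\lambda+N\rho(\lambda_0-\lambda)+O(NU^{1/4})\\
&=C\lambda_0+(N\rho-C)(\lambda_0-\lambda)+O(NU^{1/4}).
\end{align*}
The result follows from $N\rho-C=o(C)$ and $N=O(C)$.
\end{IEEEproof}

\begin{theorem}[Regret bound NSP]\label{th:nsp}
Under Assumptions~\ref{a:unbiased} and~\ref{a:bounded}, in the regime~\eqref{e:regime},
\begin{equation}\label{e:main}
\mathcal R_T(\text{NSP})\le\big(\kappa(\rho)+o(1)\big)\sqrt{C\hat ABT}.
\end{equation}
Moreover, for all $N>C\ge1$ and $U\ge1$, NSP with parameter $\rho=0$ satisfies
\begin{equation}\label{e:finite}
\frac{\mathcal R_T(\text{NSP})}{\sqrt{C\hat ABT}}\le\kappa(0)+\frac5{U^{1/8}}+4\sqrt{\frac{\ln(C+1)}C}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
With $n$ experts whose gains at slot $t$ lie in $[0,a_t]$, exponential weights with rate $\beta$ has regret at most $\ln(n)/\beta+\beta\sum_ta_t^2/8$ \cite[proof of Thm.~2.2]{cbl}. Here $n=C+1$ and $a_t=\norm{\bz_t}_1\le1$, with $\sum_ta_t\le L$. Combining this with Lemma~\ref{l:threshold} gives, for every realization, $F(\bth_T)-\sum_t\scalar{\bz_t}{\by_t}\le\Gamma$, where
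\[
\Gamma=\max_{\Lambda\in\mathcal G}\Psi_\Lambda(\mathbf 0)+\mu L+2\mu(C+U)+\sqrt{\tfrac12L\ln(C+1)}.
\]

The vector $\by_t$ depends only on earlier estimates. By Assumption~\ref{a:unbiased}, the expected number of hits of NSP is at least
\[
\sum_t\E{\scalar{\br_t}{\by_t}}=\sum_t\E{\scalar{\hr_t}{\by_t}}\ge\hat A\sum_t\E{\scalar{\bz_t}{\by_t}}.
\]
Let $Q=\sum_t\norm{\hr_t}_1/\hat A$. Its terms lie in $[0,1]$ and have conditional mean $B/\hat A$, so $\E{(Q-L)^2}\le L$. The mass discarded in forming the vectors $\bz_t$ is $(Q-L)^+$. A fixed $\bx\in\mathcal X$ thus has an expected number of hits equal to
\[
\E{\scalar{\hr_{1:T}}{\mathbf 1-\bx}}\le\hat A\big(\E{F(\bth_T)}+\sqrt L\big).
\]
Hence $\mathcal R_T(\text{NSP})\le\hat A(\Gamma+\sqrt L)$.

Now apply Lemma~\ref{l:initial} and divide by $\sqrt{C\hat ABT}=\hat AC\sqrt U$. The two terms $\mu L$ contribute $\kappa(\rho)$. The error in Lemma~\ref{l:initial} contributes $4U^{-1/8}$ if $\rho=0$, and $o(1)$ if $\rho>0$. The remaining terms contribute at most
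\[
\frac1U+\frac1C+\sqrt{\frac{\ln(C+1)}{2C}}+\frac1{\sqrt C}.
\]
Both bounds follow.
\end{IEEEproof}

\subsection{NFPL and NSP for Sampled Requests}\label{ss:sampling}
Let $\mathbf s_t$ be the vector of sampled counts. For Fix sampling we use the estimate $\hr_t=(B/b)\mathbf s_t$ of~\cite{nfpl}, and we set $q=1$. For Var sampling we replace the estimate $\mathbf s_t/f$ of~\cite{nfpl} by
\begin{equation}\label{e:estimator}
\hr_t=\frac Bq\cdot\frac{\mathbf s_t}{\norm{\mathbf s_t}_1},\qquad\text{with }\hr_t=\mathbf 0\text{ if }\mathbf s_t=\mathbf 0.
\end{equation}

\begin{corollary}[Regret bounds under sampling]\label{co:sampling}
Under Fix or Var sampling, NFPL with $\eta=B\sqrt{T/(cq)}$ has regret at most $B\sqrt{cT/q}\le B\sqrt{CT/q}$. In the regime~\eqref{e:regime}, where now $U=qT/C$,
\[
\mathcal R_T(\text{NSP})\le\big(\kappa(\rho)+o(1)\big)B\sqrt{CT/q}.
\]
\end{corollary}

\begin{IEEEproof}
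Given its size, a nonempty sample is a uniform subset of the batch, so $\mathbf s_t/\norm{\mathbf s_t}_1$ has conditional mean $\br_t/B$. Both estimates are therefore unbiased, with $\hat A=B/q$. Apply Theorem~\ref{th:nfpl} with $V=\hat ABT$, and Theorem~\ref{th:nsp}.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}
The adversaries of~\cite{paschos,bhattacharjee} request a fixed set of files uniformly, which corresponds to $\tau\equiv1$ in~\eqref{e:kappa}. Ours may abandon files along the way, for instance those that fall behind, and spend its requests on the others.

\subsection{Exact Requests}

\begin{theorem}[Lower bound, exact requests]\label{th:lower}
Let $C\to\infty$, $T/C\to\infty$ and $C/N\to\rho\in[0,1)$. Over all policies that observe the requests exactly,
\[
\inf_{\mathcal A}\mathcal R_T(\mathcal A)\ge\big(\kappa(\rho)-o(1)\big)B\sqrt{CT}.
\]
\end{theorem}

\begin{IEEEproof}
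By using batches of identical requests, we may assume $B=1$. Fix a Brownian rule with horizon $1$ and profile $(p,\ell,g)$, where $p>\rho$ and $g>0$. Fix $\epsilon\in(0,1)$ with $(1+\epsilon)\rho<p$, and set
\[
n=\lceil(1+\epsilon)C/p\rceil,\qquad u=(1-\epsilon)T/(n\ell).
\]
Then $u\to\infty$, and eventually $n\le N$. Scaling and Lemma~\ref{l:transfer} with $m=\lceil u^{1/4}\rceil$ give a Poisson rule with horizon $u$ and profile $(p,(\ell+o(1))u,(g+o(1))\sqrt u)$. Take independent copies $(\Pi^i,\tau_i,S_i)$ for $i=1,\dots,n$, and write $X^i_s=\Pi^i_s-s$.

{\noindent\bf Requests}. File $i$ generates a request at each jump of $\Pi^i$ in $(0,\tau_i]$. Let $\zeta$ be the earlier of the $C$-th largest $\tau_i$ and the time of the $T$-th request, if there is one. It is a stopping time. Among the files with $\tau_i\ge\zeta$, let $\mathcal S$ consist of $C$ files with the largest values of $X^i_\zeta$. The sequence lists the requests generated in $(0,\zeta]$ in order, and is completed to length $T$ by repeating one file of $\mathcal S$. It is independent of the policy's random choices, so its expected regret is a lower bound on $\mathcal R_T(\mathcal A)$.

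{\noindent\bf Hits}. Let $c_i(s)$ indicate that the policy stores file $i$ after seeing the requests generated strictly before time $s$. This process is predictable. The expected number of hits up to $\zeta$ is therefore
\[
\E{\sum_{i\le n}\int_0^{\zeta\wedge\tau_i}c_i(s)\,ds}\le C\,\E{\zeta}.
\]
The static allocation $\mathcal S$ has $\sum_{i\in\mathcal S}\Pi^i_\zeta$ hits up to $\zeta$, and no miss afterwards. Hence
\begin{equation}\label{e:lower}
\mathcal R_T(\mathcal A)\ge\E{\sum_{i\in\mathcal S}X^i_\zeta}.
\end{equation}

{\noindent\bf Concentration}. The three variables
\[
\frac1n\sum_i\one{S_i},\qquad\frac1{nu}\sum_i\Pi^i_{\tau_i},\qquad\frac1{n\sqrt u}\sum_iX^i_u\one{S_i}
\]
have means tending to $p$, $\ell$ and $g$, and variances $O(1/n)$. Let $\mathcal E$ be the event that at least $C$ of the $S_i$ occur, that fewer than $T$ requests are generated in total, and that the average of $X^i_u$ over the files for which $S_i$ occurs is at least $(1-\epsilon)\sqrt u\,g/p$. By Chebyshev's inequality, $\Pr(\mathcal E)\to1$.

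On $\mathcal E$ we have $\zeta=u$, and the sum in~\eqref{e:lower} is at least $(1-\epsilon)C\sqrt u\,g/p$. In every case it is at least $-\sum_{i\le n}\sup_{s\le u}|X^i_s|$, whose $L^2$ norm is at most $2n\sqrt u$ by Doob's inequality. By the Cauchy--Schwarz inequality, the complement of $\mathcal E$ contributes at least $-o(C\sqrt u)$. Substituting the value of $u$, we obtain
\[
\mathcal R_T(\mathcal A)\ge\left(\frac{(1-\epsilon)^{3/2}}{(1+\epsilon)^{1/2}}\cdot\frac g{\sqrt{p\,\ell}}-o(1)\right)\sqrt{CT},
\]
uniformly in $\mathcal A$. Let $\epsilon\to0$ and take the supremum over rules.
\end{IEEEproof}

\subsection{Sampled Requests}

\begin{corollary}[Minimax regret]\label{co:minimax}
Let $C\to\infty$, $qT/C\to\infty$ and $C/N\to\rho\in[0,1)$. Then
\begin{equation}
\inf_{\mathcal A}\mathcal R_T(\mathcal A)=\big(\kappa(\rho)+o(1)\big)B\sqrt{CT/q}
\end{equation}
in each of the following settings:
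\begin{enumerate}
\item[(a)] exact requests, or Fix sampling with any $b$ (here $q=1$);
\item[(b)] Var sampling with $q\to1$, for example with $Bf\to\infty$;
\item[(c)] Var sampling with any $q$, against a reactive adversary.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The upper bounds are in Corollary~\ref{co:sampling}. A policy that sees exact requests can simulate sampling, so Theorem~\ref{th:lower} gives the lower bounds in (a) and (b).

For (c), fix $\epsilon\in(0,1)$ and let $T'=\lfloor(1-\epsilon)qT\rfloor$. Extend $\mathcal A$ beyond slot $T$ by freezing its state. Given files $i_1,i_2,\dots$, the adversary repeats the batch $B\be_{i_k}$ until its sample is nonempty, say at slot $t_k$, and then moves on to $i_{k+1}$. The state $\bx_{t_k}$ depends only on $i_1,\dots,i_{k-1}$ and on independent randomness. These states therefore form a policy for exact requests with batches of size one. By Theorem~\ref{th:lower}, there exist $i_1,\dots,i_{T'}$ and $\bx\in\mathcal X$ with
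\[
\E{\sum_{k\le T'}\scalar{\be_{i_k}}{\bx_{t_k}-\bx}}\ge(\kappa(\rho)-o(1))\sqrt{CT'}.
\]
For $k>T'$, let $i_k$ be a file stored by $\bx$. Each sample is nonempty with probability $q$, independently of $(\br_t,\bx_t)$. The regret of $\mathcal A$ against $\bx$ thus equals
\[
\frac Bq\,\E{\sum_{k:\,t_k\le T}\scalar{\be_{i_k}}{\bx_{t_k}-\bx}}.
\]
The terms with $k>T'$ are nonnegative. The omitted terms with $k\le T'$ have expected sum at most $T'\Pr(t_{T'}>T)\le\epsilon^{-2}$, by Chebyshev's inequality for the number of nonempty samples. Letting $\epsilon\to0$ after the limit proves (c).
\end{IEEEproof}

Against an oblivious adversary, the dependence on $q$ is optimal up to a constant factor for all values of the parameters with $N\ge2C$. The proof is a standard testing argument, as in label-efficient prediction~\cite{label}.

\begin{theorem}[Lower bound, Var sampling]\label{th:var}
If $N\ge2C$, every policy under Var sampling satisfies
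\[
\mathcal R_T(\mathcal A)\ge\frac B{12}\min\big\{T,\sqrt{CT/q}\big\}.
\]
\end{theorem}

\begin{IEEEproof}
Label $2C$ files by $(j,\sigma)$, with $j\le C$ and $\sigma=\pm1$. Draw independent uniform signs $\omega_j$, and let $\epsilon^2=\frac18\min\{1,C/(qT)\}$. Each batch consists of $B$ requests for one file, which is $(j,\sigma)$ with probability $(1+\epsilon\sigma\omega_j)/(2C)$, independently across slots.

The laws of the observations under two sign vectors that differ only at $j$ have Kullback--Leibler divergence at most $qT\frac\epsilon C\ln\frac{1+\epsilon}{1-\epsilon}\le4qT\epsilon^2/C\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. If $c_{j,\sigma}$ indicates that file $(j,\sigma)$ is stored at a given slot, it follows that $\E{\omega_j(c_{j,1}-c_{j,-1})}\le1/2$. The expected hit ratio is then at most $1/2+\epsilon/4$. Storing the files $(j,\omega_j)$ achieves $1/2+\epsilon/2$, so the regret is at least $BT\epsilon/4$.
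\end{IEEEproof}

\section{Evaluation of the Constant}\label{sec:constant}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Write $\bar\Phi=1-\Phi$ and $h(\rho)=\varphi(\Phi^{-1}(\rho))$.

\begin{proposition}[Bounds on $\kappa$]\label{p:kappa}
We have $0.92<\kappa(0)<0.965$. For $0<\rho<1$,
\[
\frac{h(\rho)}{\sqrt\rho}\le\kappa(\rho)\le\min\left\{\frac{h(\rho)}\rho,\ \sqrt{(1-\rho)(1-\rho^3/2)}\right\}.
\]
\end{proposition}

\begin{IEEEproof}
{\bf Positive $\rho$}. Among events of probability $p$, an upper tail of $W_1$ maximizes $g$, with value $h(p)$. Taking $\tau\equiv1$ and $p\downarrow\rho$ gives the lower bound. Since $\ell\ge p$ and $h(p)/p$ is decreasing, $\kappa(\rho)\le h(\rho)/\rho$.

For the other bound we may assume $p<1$, as otherwise $g=0$. We have $\E{W_\tau}=0$ and $\E{W_\tau^2}=\ell$. Conditioning on $\one S$ gives
\[
\ell\ge\frac{g^2}{p(1-p)}+p\operatorname{Var}(W_1\mid S).
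\]
Given $S$, the density of $W_1$ is at most $1/(p\sqrt{2\pi})$. Its variance is then at least that of a uniform law with this density, which is $\pi p^2/6\ge p^2/2$. As $\ell\le1$, we obtain $g^2/(p\ell)\le(1-p)(1-p^3/2)$.

{\noindent\bf Lower bound on $\kappa(0)$}. Stop when $W$ hits $-\epsilon$ or at time $1$, and let $S=\{\tau=1,W_1>\lambda\}$ with $\lambda=3/4$. By reflection, $W_1$ has density $\varphi(x)-\varphi(x+2\epsilon)$ on the paths that survive, and $\Pr(\tau>s)\le2\epsilon\varphi(0)/\sqrt s$. Thus $\ell\le4\epsilon\varphi(0)$. As $\epsilon\to0$, we also have $p\sim2\epsilon\varphi(\lambda)$ and $g\sim2\epsilon(\lambda\varphi(\lambda)+\bar\Phi(\lambda))$. Hence
\[
\kappa(0)\ge\frac{\lambda\varphi(\lambda)+\bar\Phi(\lambda)}{\sqrt{2\varphi(0)\varphi(\lambda)}}=0.923\ldots
\]

{\noindent\bf Upper bound on $\kappa(0)$}. Take a rule with $g>0$ and put $\lambda=g/(2p)$, so that $\lambda(g-\lambda p)=g^2/(4p)$. For a function $\psi(x)\ge(x-\lambda)^+$ with minimum $0$, let $m(s)=\min_x\E{\psi(x+W_s)}$. Suppose that the minimum for $s=1$ is attained at $x=0$. The strong Markov property and $m(0)=0$ give
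$m(1)=\E{\psi(W_1)}\ge g-\lambda p+\E{m(1-\tau)}$. Therefore
\begin{equation}\label{e:certificate}
g^2/(4p)\le\lambda\,\E{m(1)-m(1-\tau)}.
\end{equation}

First take $\psi(x)=(|x|-\lambda)^+$. By symmetry and convexity, the minimum is at $x=0$ for all $s$. With $z=\lambda/\sqrt s$, we have $\lambda m'(s)=z\varphi(z)\le\varphi(1)<0.242$. Moreover,
\[
\lambda m(1)=2\lambda\big(\varphi(\lambda)-\lambda\bar\Phi(\lambda)\big)<0.203.
\]
Indeed, this function of $\lambda$ is log-concave, and its value at its critical point $\lambda\approx0.612$ is $0.2024\ldots$

Next take $\psi(x)=(x-\lambda)^++\frac{\bar\Phi(\lambda)}{\Phi(\lambda)}(\lambda-x)^+$. The minimum is at $x=\lambda(1-\sqrt s)$, and $m(s)=\sqrt s\,\varphi(\lambda)/\Phi(\lambda)$. The function $\lambda\varphi(\lambda)/\Phi(\lambda)$ is also log-concave, and its value at its critical point $\lambda\approx0.840$ is $0.2945\ldots<0.295$.

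Averaging the two instances of~\eqref{e:certificate} gives $g^2/(4p)\le\E{k(\tau)}$, where
\[
k(s)=0.7\min\{0.242s,\,0.203\}+0.3\cdot0.295\,(1-\sqrt{1-s}).
\]
Let $s_0=0.203/0.242$. The function $k$ is convex on $[0,s_0]$ and on $[s_0,1]$, with $k(0)=0$, $k(s_0)<0.2327s_0$ and $k(1)=0.2306$. So $k(s)\le0.2327s$ on $[0,1]$, and $\kappa(0)^2\le0.9308<0.965^2$.
\end{IEEEproof}

Proposition~\ref{p:kappa} shows that~\eqref{e:main} is asymptotically smaller than the benchmark~\eqref{e:ogd} for every $\rho$. The gain is a few percent at $\rho=0$. As $\rho\to1$ the ratio of the two bounds tends to zero, since $\kappa(\rho)\sim(1-\rho)\sqrt{2\ln(1/(1-\rho))}$. The proposition also shows that NFPL, tuned as in Theorem~\ref{th:nfpl}, is within $9\%$ of the minimax regret in the settings of Corollary~\ref{co:minimax} when $\rho=0$.

\section{Conclusion}\label{sec:conclusion}
In this paper, we identified the minimax regret of a large cache, including its constant, and gave a policy that attains it from noisy request estimates. The lower bound and the policy come from the same single-file stopping problem.

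Three questions remain. Our constant is asymptotic in $C$, and we do not determine it for a cache of fixed size. Under Var sampling with $q$ bounded away from $1$ and an oblivious adversary, our bounds match only up to a constant factor. Finally, NSP solves $C+1$ one-dimensional minimizations per slot, and we do not know whether $\kappa$ can be attained at the computational cost of NFPL.

\begin{thebibliography}{99}
\bibitem{paschos} G.~S. Paschos, A.~Destounis, L.~Vigneri, and G.~Iosifidis, ``Learning to cache with no regrets,'' in \emph{IEEE INFOCOM}, 2019.
\bibitem{sisalem} T.~Si~Salem, G.~Neglia, and S.~Ioannidis, ``No-regret caching via online mirror descent,'' \emph{ACM Trans. Model. Perform. Eval. Comput. Syst.}, 2023. arXiv:2101.12588.
\bibitem{carra} D.~Carra and G.~Neglia, ``An online gradient-based caching policy with logarithmic complexity and regret guarantees,'' arXiv:2405.01263, 2024.
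\bibitem{bhattacharjee} R.~Bhattacharjee, S.~Banerjee, and A.~Sinha, ``Fundamental limits of online network-caching,'' arXiv:2003.14085, 2020.
\bibitem{nfpl} Y.~Ben~Mazziane, F.~Faticanti, G.~Neglia, and S.~Alouf, ``No-regret caching with noisy request estimates,'' arXiv:2309.02055, 2023.
\bibitem{nfpl2} Y.~Ben~Mazziane, F.~Faticanti, S.~Alouf, and G.~Neglia, ``Efficient and optimal no-regret caching under partial observation,'' arXiv:2503.02758, 2025.
\bibitem{kalai} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, 2005.
\bibitem{abernethy} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari, ``Online linear optimization via smoothing,'' in \emph{COLT}, 2014.
\bibitem{stein} L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{madow} W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, 1949.
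\bibitem{rakhlin} A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Relax and localize: From value to algorithms,'' arXiv:1204.0870, 2012.
\bibitem{whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.
\bibitem{drenska} N.~Drenska and R.~V. Kohn, ``Prediction with expert advice: A PDE perspective,'' \emph{J. Nonlinear Sci.}, vol.~30, 2020.
\bibitem{harvey} N.~J.~A. Harvey, C.~Liaw, E.~Perkins, and S.~Randhawa, ``Optimal anytime regret for two experts,'' in \emph{IEEE FOCS}, 2020.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{label} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz, ``Minimizing regret with label efficient prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\end{thebibliography}

\end{document}
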